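# Solving Discounted MDPs with Exponentially Fewer Samples: Predicted Transition Matrices versus Predicted Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted Markov decision processes (DMDPs) with a generative model, $N$ state-action pairs and horizon $H=(1-\gamma)^{-1}$. Lyu, Jiang and Cheung showed that an untrusted prediction of the transition matrix cannot improve the worst-case sample complexity $\tilde\Theta(NH^3\epsilon^{-2})$. We ask whether such a prediction can do anything that a prediction of the optimal solution cannot. It can, by an exponential margin. On one family of DMDPs, a correct matrix reduces the sample complexity to $\mathrm{polylog}(N)$. On the same family, correct optimal values, Q-values and policies leave it at $\tilde\Omega(\sqrt N)$, and any $b$-bit prediction leaves it at $\tilde\Omega(\sqrt{N/(b+1)})$.

The upper bound comes from an algorithm that is correct on every DMDP. If the unknown prediction error $\mathrm{Dist}$ is at most a small constant times $\epsilon/H^2$, it uses
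$$\tilde O\big(CH^3\epsilon^{-2}+C\sqrt D\,H^2\epsilon^{-1}+CD\,\mathrm{Dist}\,H^4\epsilon^{-2}\big)$$
samples, where $C$ is the coverage of the prediction and $D$ is its largest row support. The bound does not involve $N$. Its first two terms and its error threshold are optimal, and its third term is optimal at constant relative accuracy.

## 1 Introduction

A basic task in reinforcement learning is to find a near-optimal policy from sampled transitions. We study it for a DMDP $\mathcal M=(\mathcal S,\mathcal A,\mathbf P,\mathbf r,\gamma)$ with initial distribution $q$. The set $\mathcal N$ of state-action pairs has size $N$. A pair $x=(i,a)$ has a known reward $r_x\in[0,1]$ and an unknown next-state distribution $p_x$, which is a row of $\mathbf P$. A generative model returns an independent sample from any requested row. With $H=(1-\gamma)^{-1}$, the minimax cost of an $\epsilon$-optimal policy is $\tilde\Theta(NH^3\epsilon^{-2})$ samples [2, 3, 4, 5].

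Following the literature on algorithms with predictions [6], Lyu, Jiang and Cheung [1] give the learner a stochastic matrix $\hat{\mathbf P}$ with unknown error
$$\mathrm{Dist}=\max_{x\in\mathcal N}\|p_x-\hat p_x\|_1 .$$
They prove that the minimax cost can persist even when $\hat{\mathbf P}=\mathbf P$. They also contrast their model with predictions of Q-values [7], on the ground that a transition matrix is often easier to obtain.

A correct optimal Q-function already specifies an optimal policy, so the rest of the matrix may seem redundant. This leads to our question:

*Can an untrusted prediction of the transition matrix save samples that an untrusted prediction of the optimal solution cannot, and how many?*

Our contributions are as follows.

**Impossibility Results.** In Section 3, we construct DMDPs that need $\tilde\Omega(\sqrt N)$ samples given a correct solution, but only $\mathrm{polylog}(N)$ given a correct matrix. On this family, any prediction that permits polylogarithmic cost has $\tilde\Omega(N)$ bits, nearly the length of the matrix itself. We also prove lower bounds for matrix predictions.

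**Leveraging the Prediction with No Assumption on $\mathbf P$.** In Section 4, we give the algorithm Audit-Then-Learn (ATL). It never uses more than twice the samples of a prediction-free algorithm. For an accurate prediction, its cost is independent of $N$ and depends on two parameters $C$ and $D$ of $\hat{\mathbf P}$.

For relative accuracy $\epsilon/H$ equal to a small constant, the results determine the worst-case cost up to logarithmic factors. The first two rows below assume $H\gtrsim\log D$ and place no limit on $N$.

| Prediction error | Sample complexity |
|---|---|
| $\mathrm{Dist}\lesssim 1/(H\sqrt D)$ | $CH\sqrt D$ |
| $1/(H\sqrt D)\lesssim\mathrm{Dist}\lesssim 1/H$ | $CH^2D\cdot\mathrm{Dist}$ |
| $\mathrm{Dist}\gtrsim 1/H$ | $NH$, even if $C\le3$ and $D=2$ |

At higher accuracy, our bounds on the term containing $\mathrm{Dist}$ differ by a factor $H/\epsilon$. Appendix D records this and other open questions.

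### 1.1 More about the Prediction $\hat{\mathbf P}$

Let $\hat\mu^\pi$ be the normalized occupancy measure of a policy $\pi$ in the predicted model, started from $q$. Define
$$\nu_x=\max_\pi\hat\mu^\pi_x,\qquad C=\sum_{x\in\mathcal N}\nu_x,\qquad D=\max_{x\in\mathcal N}|\mathrm{supp}(\hat p_x)| .$$
We call $C\in[1,N]$ the *coverage* of the prediction. It is the discounted form of the coverability coefficient of Xie et al. [8]. Both $C$ and $D$ can be computed without samples.

Coverage can be small in very large models. Suppose each state has at most $A$ actions.

- If every predicted row is at most $\kappa$ times a common distribution, then $C\le\kappa A$.
- Suppose a state is a pair $(y,z)$, and $z$ is predicted to evolve independently of $y$ and the action. An inventory level $y$ with a demand history $z$ is an example. Then $C$ is at most $A$ times the number of values of $y$.

The true model need not share these properties. It may be dense and have large coverage.

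### 1.2 Techniques Overview: Why Does the Matrix Help?

Before stopping, a learner must rule out a policy that steers toward a rare rewarding state. Small coverage excludes such steering. However, coverage is a global property, and a few sampled transitions look like a tree whether it is small or large. Our lower bounds exploit this.

A predicted matrix makes the property locally checkable. We compute its coverage offline and test a few random rows. A stopping-time argument shows that, if these tests pass, no policy is likely to move far from its predicted trajectory distribution. This step needs squared Hellinger error only of order $\epsilon/H^2$. The finer accuracy $\epsilon^2/H^3$ is needed only for one scalar per row. This is why $D$ is absent from the first term of our bound.

### 1.3 Related Work

Golowich and Moitra [7] use predicted Q-values to reduce regret. Jiang [9] obtains bounds independent of the state space from an imperfect simulator, under assumptions on its errors. Qu et al. [10] obtain transfer gains under a known separation between changed and unchanged rows. Sparse sampling [11] is independent of $|\mathcal S|$ but exponential in $H$. Policy verification and policy testing are studied in [12, 13]. Dann, Mansour and Mohri [14] bound simulation error by coverage-weighted total variation. To our knowledge, earlier work gives neither our separation nor a bound governed by the coverage of an untrusted model.

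Checking an untrusted object more cheaply than learning it is the theme of PAC verification [15] and proofs of proximity [16]. The closest precedent is Chiesa and Gur [17], who use a whole distribution as a proof and trade proof length against samples. Testing advice before learning appears in [18].

Several of our ingredients are known. The audit uses Levin's multiscale allocation [19]. The analysis uses total variance [2] and a stopped form of Hellinger subadditivity [20]. Our row test combines the guarantees of Hellinger identity testing [21] and tolerant testing [22]. The lower bounds use birthday couplings [23], hidden sets of states as in [24], and presampling [25].

### 1.4 Notations

We write $[n]=\{1,\dots,n\}$. Squares, square roots and absolute values of vectors are entrywise. Tildes hide logarithmic factors. In the upper bound for ATL, these involve only $C,D,H,1/\epsilon$ and $1/\delta$.

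## 2 Preliminaries

### 2.1 Value Function

For a stationary randomized policy $\pi$, let $v^\pi_i=\mathbb E^\pi[\sum_{t\ge0}\gamma^tr_{x_t}\mid i_0=i]$, where $x_t=(i_t,a_t)$. Put $v^\pi(q)=q^\top v^\pi$ and $v^*(q)=\max_\pi v^\pi(q)$. The policy is $\epsilon$-optimal if $v^\pi(q)\ge v^*(q)-\epsilon$. We assume $0<\epsilon\le H$.

Let $\hat v$ be the optimal value vector of the predicted model. Let $\hat\pi$ be a policy attaining it at every state.

### 2.2 Dual LP Formulation and Row Errors

The occupancy measure is $\hat\mu^\pi_x=(1-\gamma)\sum_t\gamma^t\Pr^\pi_{\hat{\mathbf P}}(x_t=x)$. These measures form the feasible set of the dual linear program for $\hat{\mathbf P}$. In particular, for every $w\in\mathbb R^{\mathcal S}$,
$$\sum_{x=(i,a)}\hat\mu_x^\pi\,(w_i-\gamma\hat p_x^\top w)=(1-\gamma)q^\top w. \tag{1}$$
For $\phi\in\mathbb R_{\ge0}^{\mathcal N}$, write $\langle\phi\rangle=\max_\pi\sum_x\hat\mu^\pi_x\phi_x$. The squared Hellinger error of a row is
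$$h_x^2=\tfrac12\big\|\sqrt{p_x}-\sqrt{\hat p_x}\big\|_2^2\in[0,1].$$

## 3 Impossibility Results

An algorithm may sample adaptively and choose when to stop.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-robust* if, for every transition matrix and every prediction, it returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its *cost* on an instance and a prediction is the least $T$ such that it stops within $T$ samples with probability at least $0.9$.

Our first result allows predictions of any form.

**Theorem 1.** For infinitely many $N$, there is a family $\mathcal I$ of DMDPs with common $\mathcal S,\mathcal A,\mathbf r,q$ and $H=\Theta(\log^2N)$ such that the following hold for $\epsilon=H/20$.

1. Every member has coverage at most $3$ and row supports of size at most $2$.
2. All members have the same optimal values, Q-values, policies and occupancy measure.
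3. Assign an arbitrary $b$-bit prediction to each member. Every $(\epsilon,0.1)$-robust algorithm has cost $\tilde\Omega(\sqrt{N/(b+1)})$ on some member with its assigned prediction.

Theorem 1 is proved in Appendix B.2. By part 2, a correct prediction of the solution is the case $b=0$. By part 1 and Theorem 3 below, a correct matrix gives cost $\log^2N\cdot\mathrm{poly}(\log\log N)$. That matrix has a description of $O(N\log N)$ bits.

The instances are random layered graphs that forget each decision before the next one. We compare them with graphs containing a hidden route through shrinking sets of states. The two look alike until the learner meets a state twice or finds the end of the route.

The next result limits what a matrix prediction can achieve.

**Theorem 2.** Let $H\ge2$ and $\epsilon\le H/128$, and fix an $(\epsilon,0.1)$-robust algorithm.

**(a)** Let $C\ge4$, $D\ge2$, $0\le d\le1/H$ and $H\ge c_1\ln D$, where $c_1$ is an absolute constant. There is an instance and a prediction, with coverage at most $C$, row supports at most $D$ and $\mathrm{Dist}\le d$, on which the cost is
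$$\Omega\left(\frac{CH^3}{\epsilon^2}+\frac{C\sqrt D\,H^2}{\epsilon\ln D}+\frac{CD\,d\,H^3}{\epsilon\ln^3D}\right).$$

**(b)** For each $N=4m+1$, there is a prediction with $C\le3$ and $D=2$ such that the cost is $\Omega(NH^3\epsilon^{-2})$ on some instance with $\mathrm{Dist}=128\epsilon/H^2$.

Theorem 2 is proved in Appendix B.3. The first term of (a) is the argument of [1, 2] with about $C$ arms. The other terms rest on a different observation. If two actions are predicted to be identical but actually differ, a sequence of such choices can conceal a reward.

The true instances in (b) also have coverage at most $3$ and row supports at most $2$. Thus these structural properties alone do not remove the factor $N$.

## 4 Leveraging the Predicted Matrix $\hat{\mathbf P}$

ATL tries to certify $\hat\pi$ and learns from scratch if it cannot. Section 4.1 gives two tests for a single row, and Section 4.2 combines them. Sections 4.3 and 4.4 contain the analysis.

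### 4.1 Row Tests

#### 4.1.1 Mean Test

For a pair $x$, set
$$f_x=\hat v-(\hat p_x^\top\hat v)\mathbf 1,\qquad e_x=p_x^\top f_x,\qquad\sigma_x^2=\hat p_x^\top f_x^2,\qquad s_x^2=\sigma_x^2+H .$$
Call $x$ *tame* if $h_xH\le s_x$. Define $g_x=e_x^2/(6s_x^2)$ for tame pairs, and $g_x=0$ otherwise.

At level $\tau\in(0,1)$, the mean test draws $\lceil16/\tau\rceil$ samples from $p_x$. It passes if the empirical mean of $f_x$ has absolute value at most $s_x\sqrt\tau$.

**Lemma 1.** We have $g_x\le1$. If $g_x>\tau$, the mean test fails with probability at least $3/4$. If $\|p_x-\hat p_x\|_1\le\min\{1/H,\frac12\sqrt{\tau/H}\}$, it passes with probability at least $3/4$.

#### 4.1.2 Distribution Test

Merge the states outside $\mathrm{supp}(\hat p_x)$ into one symbol. This changes neither $h_x$ nor the $\ell_1$ error. Pad the alphabet to size $D'=\max\{D+1,n_0\}$, where $n_0$ is a large absolute constant.

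Given $\tau\in(0,1)$ and $\theta\in[\sqrt{n_0/D'},1]$, put $m=D'\theta/\tau$. Draw two independent batches of $\mathrm{Poisson}(m)$ samples, failing immediately if their total size would exceed $16m$. Let $X_j,Y_j$ be their counts. With
$$b_j=m\hat p_x(j),\qquad w_j=\min\{1,b_j+\theta\},\qquad G(a)=\mathbb E\sqrt{\mathrm{Poisson}(a)},$$
the test passes if
$$Z=\sum_j\frac{(\sqrt{X_j}-G(b_j))(\sqrt{Y_j}-G(b_j))}{w_j}\le\frac{D'\theta}{20}.$$

**Lemma 2.** If $h_x^2>\tau$, the distribution test fails with probability at least $3/4$. If $\|p_x-\hat p_x\|_1\le\theta\tau/160$, it passes with probability at least $3/4$.

Both lemmas are proved in Appendix C.1.

### 4.2 Algorithm Description

An *audit* takes a row test, a threshold $\tau_0<1$ and a confidence parameter $\delta'$. Put $K=\lceil\log_2(1/\tau_0)\rceil$. For each $k=0,\dots,K-1$, it draws
$$M_k=\lceil CK2^k\ln(2/\delta')\rceil$$
independent pairs from $\nu/C$ and tests each at level $2^k\tau_0$. Each test is repeated, and decided by majority, to reduce its error to $\delta'/(2\sum_kM_k)$. The audit passes if all these tests pass.

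Let BASE be any prediction-free algorithm that returns an $\epsilon$-optimal policy with probability $1-\delta/2$ using $T_0$ samples. One can take $T_0=\tilde O(NH^3\epsilon^{-2})$ [4, 5].

> **Algorithm 1: Audit-Then-Learn (ATL)**
>
> 1. Compute $\hat v,\hat\pi,\nu$. Set $\tau_g=\epsilon^2/(10^4H^3)$, $\tau_h=\epsilon/(288H^2)$ and $\delta'=\delta/(4+2\log_2D')$.
> 2. Audit with the mean test and threshold $\tau_g$. If the audit fails, go to Line 4.
> 3. For each power of two $\theta\in[\sqrt{n_0/D'},1]$, in increasing order, audit with the distribution test and threshold $\tau_h$. Return $\hat\pi$ as soon as one audit passes.
> 4. Run BASE on fresh samples and return its policy.
>
> If Lines 2 and 3 would exceed $T_0$ samples in total, go to Line 4.

The search over $\theta$ removes the need to know $\mathrm{Dist}$.

### 4.3 Analysis for Sample Complexity

An audit controls the average row error under all policies at once.

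**Lemma 3.** Let $\phi=g$ for the mean test and $\phi=h^2$ for the distribution test. If $\langle\phi\rangle>2\tau_0$, the audit passes with probability at most $\delta'$. If every row meets the passing condition of the corresponding lemma at level $\tau_0$, the audit fails with probability at most $\delta'$. The two audits use $\tilde O(C/\tau_0)$ and $\tilde O(CD'\theta/\tau_0)$ samples, respectively.

The next lemma bounds the true loss using only predicted occupancy measures.

**Lemma 4.** For all $\mathbf P$ and $\hat{\mathbf P}$,
$$v^*(q)-v^{\hat\pi}(q)\le72H^2\langle h^2\rangle+34H^{3/2}\sqrt{\langle g\rangle}.$$

**Theorem 3.** ATL is $(\epsilon,\delta)$-robust and never uses more than $2T_0$ samples. If $\mathrm{Dist}\le10^{-5}\epsilon/H^2$, then with probability at least $1-\delta$ it uses
$$\tilde O\left(\frac{CH^3}{\epsilon^2}+\frac{C\sqrt D\,H^2}{\epsilon}+\frac{CD\,\mathrm{Dist}\,H^4}{\epsilon^2}\right)$$
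samples.

These statements are proved in Appendices C.2–C.4. Within the range of Theorem 2(a), the bound is optimal up to logarithms in each of the following cases:

- $\mathrm{Dist}\le\epsilon/(H^2\sqrt D)$, which includes exact predictions;
- $D\le H/\epsilon$;
- $\epsilon/H$ is constant.

By Theorem 2(b), the threshold on $\mathrm{Dist}$ is optimal up to a constant. For sparse predictions of bounded coverage, a constant-factor increase in the error can therefore raise the cost from $\tilde O(H^3\epsilon^{-2})$ to $\Omega(NH^3\epsilon^{-2})$.

### 4.4 Sketch Proof for Lemma 4

Run a policy in the true model. Stop when the observed path has become more than four times as likely under $\mathbf P$ as under $\hat{\mathbf P}$. Before stopping, the true occupancy is at most four times the predicted one. The discounted probability of stopping is $O(H\langle h^2\rangle)$, and stopping costs at most $H$. The remaining loss is a sum of the errors $e_x$, which we bound by Cauchy–Schwarz and total variance.

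## Appendix A. Comparing with Lyu, Jiang and Cheung

The impossibility theorem of [1] is consistent with Theorem 3. It concerns accuracy at every state, and its instance with a single start state has $C=\Theta(N)$.

Theorem 2 in the February 2025 version of [1] states the upper bound
$$\tilde O\big(H^4|\mathcal S|\epsilon^{-2}+H^4N\min\{1,\mathrm{Dist}^2\}\epsilon^{-2}+H^2N\epsilon^{-1}\big).$$
We do not use it as a benchmark, because it cannot hold as stated. Take $\gamma=1/2$, two absorbing states with rewards $0$ and $1$, and a start state with $\lceil1/\epsilon\rceil$ actions. Predict that every action reaches the rewarding state with probability $1/2$, and let one unknown action do so with probability $1/2+4\epsilon$. Then $\mathrm{Dist}=8\epsilon$, and the displayed bound is $\tilde O(\epsilon^{-2})$. An expected $\epsilon$-optimal policy must select that action with probability at least $3/4$. The standard bandit lower bound then requires $\Omega(\epsilon^{-3})$ samples.

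## Appendix B. Proofs for Section 3

### B.1 Notations and Auxiliary Results

The *sink* and the *goal* are absorbing states with rewards $0$ and $1$. A *safe action of reward $\rho$* earns $\rho$ and leads to an absorbing state of reward $\rho$, so its value is $\rho H$. Unspecified rewards are zero.

A distribution on $\Sigma^M$ is *$R$-fixed* if at most $R$ coordinates are constants and the others are independent and uniform.

**Fact 1 (Presampling [25, Lemma 1]).** Let $X$ be uniform on $\Sigma^M$. Let $F:\Sigma^M\to\{0,1\}^b$, $R\in\mathbb N$ and $\rho>0$. There are mixtures $Y_z$ of $R$-fixed distributions, indexed by $z\in\{0,1\}^b$, with the following property. For any algorithm that receives $F(X)$ and reads $T<R$ coordinates of an oracle, replacing the oracle $X$ by $Y_{F(X)}$ changes its acceptance probability by at most
$$(b+\log_2(1/\rho))T/R+\rho .$$

**Fact 2 (Tolerant uniformity testing [22, 26]).** There are absolute constants $\eta,c\in(0,1)$ such that the following holds for all large $n$ and $0\le\beta\le\eta/2$. Let $u$ be uniform on $[n]$. Distinguishing $\|p-u\|_1\le\beta$ from $\|p-u\|_1\ge\eta$, with error at most $1/3$, requires at least $c(\sqrt n+n\beta/\ln n)$ samples.

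### B.2 Proof for Theorem 1

**The family.** For large $k$, set
$$n=2^k,\qquad\ell=4k,\qquad\Lambda=(k-1)\ell,\qquad H=10(\Lambda+k+2).$$
The distribution $q$ is concentrated on a start state with two actions. One is safe, with reward $0.2$. The other enters a fixed binary tree of $k$ fair coin flips, whose $n$ leaves form layer $0$.

There are layers $0,\dots,\Lambda$, each with $n$ states. A state in layer $t$ has $A_t=2$ actions if $t<\Lambda$ and $\ell$ divides $t$, and has $A_t=1$ otherwise. Each pair in a layer $t<\Lambda$ has two listed successors in layer $t+1$, each taken with probability $1/2$. Layer $\Lambda$ leads to the sink. The goal is present but unreachable.

Thus $N=\Theta(n\log^2n)$. The tree and all layers have value zero, which proves part 2.

**Coverage.** Choose all listed successors independently and uniformly. If $\sigma$ is a zero-sum vector on the pairs of one layer, its image $\sigma'$ on the next layer has mean zero, and $\mathbb E\|\sigma'\|_2^2\le\|\sigma\|_2^2/2$.

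For a pair $x$ in a two-action layer, let $\rho_x$ be the state distribution $\ell$ steps later. Fix one such pair $x_0$ in that layer. Iterating the last inequality gives
$$\mathbb E\sum_x\|\rho_x-\rho_{x_0}\|_1\le2n\sqrt{2n\,2^{-\ell}}\le3/\sqrt n .$$
By Markov's inequality, with probability at least $1-3k/\sqrt n\ge0.99$, every two-action layer satisfies $\sum_j\max_x\rho_x(j)\le2$. Let $\mathcal I$ consist of the instances with this property.

In these instances, the state distribution at a two-action layer is dominated, for all policies, by one measure of mass $2$. The pair distribution at any layer is therefore dominated by one measure of mass $4$. Each layer is visited at only one time. Adding the start, the tree and the two reachable absorbing states gives
$$C\le4(\Lambda+k+2)/H+2\le3.$$
This proves part 1.

**Removing the prediction.** Suppose the cost is at most $T$ throughout $\mathcal I$. Say that the algorithm *accepts* if it stops within $T$ samples and gives the safe action probability at least $3/4$. Every $\epsilon$-optimal policy for a member of $\mathcal I$ has this property. So the algorithm accepts each member with probability at least $0.8$.

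Regard the random instance as an oracle with one coordinate in $[n]^2$ per random row. One sample can be simulated by reading one row. Assign arbitrary predictions outside $\mathcal I$. Apply Fact 1 with $\rho=2^{-7}$ and $R=100T(b+7)$. We may assume $R\le n/2$, since otherwise $T^2(b+7)\ge n/200$ already.

By averaging, some fixed prediction and some $R$-fixed distribution give acceptance probability at least $0.77$. By conditioning on further rows, we may assume that exactly $R$ states in each layer have all their rows fixed. Call the other $n'=n-R$ states *free*. In the last layer, choose the free states arbitrarily.

Let $\mathcal W_1$ be the distribution obtained by drawing the successors of free states uniformly from the free states only. This changes the acceptance probability by at most $2TR/n$.

**Planting a route.** Define another distribution $\mathcal W_2$, keeping the same fixed rows. Give the free states in each layer a uniformly random bijective labeling by $[n']$. Put
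$$\kappa_0=n/2,\qquad\kappa_{t+1}=\kappa_t/A_t,$$
so $\kappa_\Lambda=1$. A state in layer $t$ is *special* if its label is at most $\kappa_t$. Give each free state an independent, uniformly random *good action*.

For the good action of a special state, draw both successor labels independently and uniformly from $[\kappa_{t+1}]$. Call these draws *narrow*. All other draws from free states are uniform on $[n']$ and are called *wide*. The special state in the last layer leads to the goal.

Entering the tree and taking good actions has value at least $\frac12\gamma^{\Lambda+k+2}H\ge0.45H$. Hence an $\epsilon$-optimal policy gives the safe action probability at most $1/5$. By robustness, the acceptance probability under $\mathcal W_2$ is at most $0.1$.

**Indistinguishability.** Call a free state *touched* once one of its rows is read, or once it is revealed as a successor of a free state. At most $3T$ states are touched.

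Consider an ideal experiment in which each newly revealed successor of a free state is a uniformly random untouched free state, and the last layer always leads to the sink. The touched states form a forest. Afterwards, give its nodes independent good actions, give its roots wide labels, and label the other nodes by the rule of $\mathcal W_2$. Repeated labels are allowed.

Expose the bijections of $\mathcal W_2$ only as needed. An unused label belongs to a uniformly random untouched state, and an untouched state has a uniformly random unused label. The two experiments can therefore be coupled to agree unless two nodes in one layer receive the same label, or a node in the last layer is special.

Fix the ideal forest. By induction on $t$, each node in layer $t$ satisfies
$$\Pr(\text{narrow})\le t\kappa_t/n',\qquad\Pr(\text{special})\le(t+1)\kappa_t/n'.$$
Indeed, a narrow draw needs a special parent and, independently, the good action, which has probability $1/A_{t-1}$. A wide draw is special with probability $\kappa_t/n'$.

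Given the earlier layers, the labels of two nodes in layer $t$ are independent. They coincide with probability $1/n'$ if either is wide, and $1/\kappa_t$ if both are narrow. Their collision probability is thus at most $(t+1)/n'$. The coupling fails with probability at most
$$\left(\binom{3T}2+3T\right)\frac{\Lambda+1}{n'}\le\frac{12T^2(\Lambda+1)}n .$$
The same bound holds for $\mathcal W_1$, where all draws are wide. Comparing acceptance probabilities gives
$$0.67\le\frac{200T^2(b+7)+24T^2(\Lambda+1)}n .$$
Therefore $T=\Omega\big(\sqrt{n/(b+\log^2n)}\big)$, which proves part 3. ∎

### B.3 Proof for Theorem 2

In each construction, suppose the cost is at most $T$ on all instances within the stated prediction error.

**First term of (a).** An *arm* is a state of reward $1$ that moves to the sink with probability $\beta$ and otherwise stays. Its value is $1/(1-\gamma+\gamma\beta)$. Put $\Delta=64\epsilon/H\le1/2$. An ordinary arm has $\beta=1/H$, and a better arm has $\beta=(1-\Delta)/H$. Entering a better arm gains at least $\gamma^2H\Delta/4\ge4\epsilon$. The KL divergence between the two rows, in either direction, is at most $4\Delta^2/H$.

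Let one start state choose among $B=\lfloor C\rfloor-1$ ordinary arms, and let the prediction be exact. Its coverage is at most $B+1$. Let $E_a$ be the event that the output gives arm $a$ probability at least $3/4$. These events are disjoint. So some arm $a$ has $\Pr(E_a)\le1/2$ and receives, in expectation, at most $2T/B$ of the first $T$ samples.

The event of stopping by time $T$ outside $E_a$ has probability at least $0.4$. If arm $a$ is made better, it has probability at most $0.1$. Pinsker's inequality and the chain rule give
$$2(0.3)^2\le(2T/B)\cdot4\Delta^2/H,$$
so $T=\Omega(CH^3\epsilon^{-2})$.

**Part (b).** Let $q$ be uniform on $m$ start states, each choosing between two arms of its own. Predict that all arms are ordinary. Then $N=4m+1$, $C\le3$ and $D=2$. In the true model, make one uniformly random arm better at each start state. This gives $\mathrm{Dist}=128\epsilon/H^2$.

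Truncate the algorithm at $T$ samples. With probability at least $0.8$, its average probability of choosing the worse arm is at most $1/4$. The expectation of this average is therefore at most $0.4$.

Now swap the two arms at one start state. Averaged over instances and start states, the KL divergence between the transcripts is at most $4T\Delta^2/(mH)$. By Pinsker's and Jensen's inequalities, the expected average error is at least
$$\tfrac12\Big(1-\sqrt{2T\Delta^2/(mH)}\Big).$$
Thus $T\ge0.02\,mH/\Delta^2=\Omega(NH^3\epsilon^{-2})$.

**Remaining terms of (a): the construction.** For bounded $D$, the first term dominates, so assume $D$ is large. With $\eta$ from Fact 2, set
$$n=D-1,\qquad L=\lceil128\eta^{-2}\ln(10n)\rceil,\qquad\lambda=10(L+2)/H,\qquad\beta=d/\lambda .$$
The hypotheses give $\lambda\le1$ and $\beta\le\eta/2$.

For a distribution $p$ on $[n]$, define a *maze* $\mathcal Z(p)$. Its states are the strings over $[n]$ of length at most $L$. Every row stays in place with probability $1-\lambda$ and otherwise makes a *move*. A string shorter than $L$ has two actions, whose moves append a symbol drawn from $u$ and from $p$, respectively. A string of length $L$ is a *leaf*. It has one action, whose move leads to the sink.

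Put $\omega=10\epsilon/H$ and $B=\lfloor(C-2)/(2\omega)\rfloor\ge C/(8\omega)$. The distribution $q$ puts mass $\omega$ on a start state and the rest on the sink. The start state has a safe action of reward $0.4$, and $B$ actions entering separate mazes at their empty strings. A goal state is also present.

Predict that every maze is $\mathcal Z(u)$. The two actions in a maze then have identical rows, so each maze and its entrance contribute at most $2\omega$ to the coverage. The total is at most $1+\omega+2\omega B\le C$. Row supports have size at most $D$.

Call $p$ *close* if $\|p-u\|_1\le\beta$, and *far* if $\|p-u\|_1\ge\eta$. If all mazes use close distributions, then $\mathrm{Dist}\le d$, and every $\epsilon$-optimal policy gives the safe action probability at least $3/4$.

**A far distribution can conceal a reward.** For far $p$, let $J=\{j:p_j>u_j\}$ and
$$y(j)=\mathbf 1[j\in J]-\tfrac12\big(p(J)+u(J)\big).$$
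The mean of $y$ is at least $\eta/4$ under $p$ and at most $-\eta/4$ under $u$. Draw uniform signs $\xi_1,\dots,\xi_L$. Call a leaf $(j_1,\dots,j_L)$ *winning* if $\sum_t\xi_ty(j_t)\ge L\eta/8$. Hoeffding's inequality gives two bounds.

- Any fixed leaf is winning with probability at most $e^{-L\eta^2/128}\le1/(10n)$ over the signs.
- For any signs, the policy that draws symbol $t$ from $p$ exactly when $\xi_t=1$ reaches a winning leaf with probability at least $0.9$.

Redirect the moves of winning leaves to the goal. The waiting times are independent of the symbols, and each has expected discount
$$\frac{\gamma\lambda}{1-\gamma+\gamma\lambda}\ge1-\frac1{\lambda H}.$$
The entrance and the $L+1$ moves therefore have total expected discount at least $0.9$. The modified maze is worth at least $0.8H$. An $\epsilon$-optimal policy now gives the safe action probability at most $1/4$.

**Reduction to testing.** Put $m=\lfloor10\lambda T/B\rfloor$, and suppose first that $m\le n$. Fix any prior $\Pi$ on close distributions. Given samples from an unknown $p$, place $\mathcal Z(p)$ at a uniformly random position. Draw the distributions of the other mazes independently from $\Pi$. Simulate the algorithm with all leaves leading to the sink.

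Accept if the algorithm stops within $T$ samples, sees at most $m$ moves in the chosen maze, and gives the safe action probability at least $3/4$. Reject as soon as either budget is exceeded. This test uses at most $m$ samples from $p$.

If $p\sim\Pi$, the chosen position is independent of the run. Its expected number of moves in the first $T$ samples is at most $\lambda T/B$. Markov's inequality, robustness and the cost bound show that the test accepts with probability at least $0.7$.

If $p$ is far, compare with the run in which its winning leaves lead to the goal. That run accepts with probability at most $0.1$. The original run is independent of the signs and observes at most $m$ leaf moves in this maze. So the two runs differ with probability at most $m/(10n)\le0.1$. The test thus accepts every far $p$ with probability at most $0.2$.

The tests $[n]^m\to[0,1]$ with this last property form a compact convex set. Since $\Pi$ was arbitrary, the minimax theorem gives one that also accepts every close $p$ with probability at least $0.7$. Fact 2 yields $m=\Omega(\sqrt n+n\beta/\ln n)$. This bound also holds if $m>n$. Substituting the values of $B,\lambda,\beta$ into $T\ge mB/(10\lambda)$ gives the last two terms. Taking the harder of the two constructions proves (a). ∎

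## Appendix C. Proofs for Section 4

### C.1 Proofs for Lemmas 1 and 2

We drop the subscript $x$.

**Proof of Lemma 1.** We have $|f|\le H$ and $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$. For a tame pair, this gives
$$p^\top f^2\le2\sigma^2+4h^2H^2\le6s^2,$$
so $g\le1$.

Let $m=\lceil16/\tau\rceil$. If $g>\tau$, the pair is tame and $|e|>s\sqrt{6\tau}$. By Chebyshev's inequality, the test passes with probability at most $6/\big(m\tau(\sqrt6-1)^2\big)\le1/4$.

Under the passing condition, $|e|\le\frac12\sqrt{\tau H}\le\frac12s\sqrt\tau$ and $p^\top f^2\le\sigma^2+H=s^2$. The test then fails with probability at most $4/(m\tau)\le1/4$. ∎

**Proof of Lemma 2.** The sample cap is exceeded with probability at most $1/8$. It suffices to show that the uncapped test errs with probability at most $1/8$.

Put $a_j=mp(j)$ and $u_j=G(a_j)-G(b_j)$. The counts are independent Poisson variables, so
$$\mathbb EZ=U:=\sum_ju_j^2/w_j .$$
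For $X\sim\mathrm{Poisson}(a)$, we have $G'(a)=\mathbb E[\sqrt{X+1}-\sqrt X]$ and $\mathbb E[1/(X+1)]\le1/a$. Jensen's inequality gives $\frac1{2\sqrt{a+1}}\le G'(a)\le\frac1{\sqrt a}$. Integrating,
$$\big|\sqrt{a_j+1}-\sqrt{b_j+1}\big|\le|u_j|\le2\big|\sqrt{a_j}-\sqrt{b_j}\big|. \tag{2}$$

*Mean under the passing condition.* By (2), $u_j^2\le4|a_j-b_j|$. Since $w_j\ge\theta$,
$$U\le4m\|p-\hat p\|_1/\theta\le D'\theta/40 .$$

*Mean when $h^2>\tau$.* If $a_j+b_j\ge\theta$, then $(a_j+b_j+2)w_j\le5(a_j+b_j)$. For these indices, (2) gives
$$\frac{u_j^2}{w_j}\ge\frac{(a_j-b_j)^2}{2(a_j+b_j+2)w_j}\ge\frac{(\sqrt{a_j}-\sqrt{b_j})^2}{10}.$$
The other indices contribute at most $D'\theta$ to $\sum_j(\sqrt{a_j}-\sqrt{b_j})^2=2mh^2>2D'\theta$. Hence $U\ge D'\theta/10$.

*Variance.* Let $V_j=\mathrm{Var}\sqrt{X_j}$. Then $V_j\le\mathbb EX_j=a_j$. For $a_j>0$, also $V_j\le\mathbb E(X_j-a_j)^2/a_j=1$. We claim that
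$$V_j\le\min\{1,a_j\}\le w_j+3|u_j|.$$
This is immediate if $w_j=1$ or $a_j\le b_j$. Otherwise $b_j<\min\{1,a_j\}$, and (2) gives $|u_j|\ge(\min\{1,a_j\}-b_j)/(2\sqrt2)$. Therefore
$$\mathrm{Var}\,Z=\sum_j\frac{V_j^2+2V_ju_j^2}{w_j^2}\le2D'+\frac{20U}\theta+\frac{6U^{3/2}}{\sqrt\theta}.$$

Let $R=\max\{U,D'\theta\}$. Since $D'\theta^2\ge n_0$, the variance is at most $28R^2/\sqrt{n_0}$. In both cases, $U$ is at distance at least $R/40$ from the threshold, on the correct side. For a large absolute constant $n_0$, Chebyshev's inequality gives error at most $1/8$. ∎

### C.2 Proof for Lemma 3

Since $0\le\phi_x\le1$,
$$\phi_x\le\tau_0+\sum_{k<K}2^k\tau_0\,\mathbf 1[\phi_x>2^k\tau_0].$$
Each $\hat\mu^\pi$ has mass one and is dominated by $\nu$. So $\langle\phi\rangle>2\tau_0$ implies that, for some $k$,
$$\nu\{x:\phi_x>2^k\tau_0\}>2^{-k}/K.$$
The $M_k$ draws miss this set with probability at most $\delta'/2$. If they hit it, the amplified test passes with probability at most $\delta'/2$.

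The passing conditions become weaker as $\tau$ grows, so the second claim follows from a union bound.

Finally, one test at level $\tau$ costs $O(1/\tau)$ or $O(D'\theta/\tau)$. Multiplying by $M_k$ and the logarithmic number of repetitions, and summing over $k$, gives the stated costs. ∎

### C.3 Proof for Lemma 4

**Stopping the trajectory.** Fix a stationary policy $\pi$ and run it in the true model. Define
$$W_t=\prod_{s<t}\sqrt{\frac{\hat p_{x_s}(i_{s+1})}{p_{x_s}(i_{s+1})}},\qquad\zeta=\inf\{t:W_t<1/2\},$$
with $\gamma^\infty=0$. For $\phi\ge0$, a change of measure gives $\mathbb E\sum_t\gamma^tW_t^2\phi_{x_t}\le H\langle\phi\rangle$. Since $W_t\ge1/2$ before time $\zeta$,
$$\mathbb E\sum_{t<\zeta}\gamma^t\phi_{x_t}\le4H\langle\phi\rangle,\qquad\mathbb E\sum_{t<\zeta}\gamma^tW_t\phi_{x_t}\le2H\langle\phi\rangle. \tag{3}$$

Given the history through $x_t$, the mean of $W_{t+1}$ is $W_t(1-h_{x_t}^2)$, and the mean of $W_{t+1}^2$ is at most $W_t^2$. Hence
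$$\mathbb E[(1-W_{t+1})^2\mid x_0,\dots,x_t]\le(1-W_t)^2+2W_th_{x_t}^2 .$$
Multiply by $\gamma^t$ and sum up to time $\zeta$. By (3) and Fatou's lemma, $\mathbb E[\gamma^\zeta(1-W_\zeta)^2]\le4H\langle h^2\rangle$. Since $(1-W_\zeta)^2\ge1/4$ when $\zeta<\infty$,
$$\mathbb E\gamma^\zeta\le16H\langle h^2\rangle. \tag{4}$$

**Comparing values.** For $x=(i,a)$, let $\Gamma_x=r_x+\gamma\hat p_x^\top\hat v-\hat v_i$. Then $\Gamma_x\le0$, with equality on actions used by $\hat\pi$. Telescoping gives
$$v^\pi(q)-q^\top\hat v=\mathbb E\sum_{t<\zeta}\gamma^t(\Gamma_{x_t}+\gamma e_{x_t})+\mathbb E\big[\gamma^\zeta(v^\pi_{i_\zeta}-\hat v_{i_\zeta})\big].$$
Apply this to a true optimal policy and to $\hat\pi$. By (3) and (4),
$$v^*(q)-v^{\hat\pi}(q)\le8\gamma H\langle|e|\rangle+32H^2\langle h^2\rangle. \tag{5}$$

**Bounding the mean errors.** Write
$$p_x-\hat p_x=2\sqrt{\hat p_x}\,(\sqrt{p_x}-\sqrt{\hat p_x})+(\sqrt{p_x}-\sqrt{\hat p_x})^2 .$$
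Cauchy–Schwarz gives $|e_x|\le2\sqrt2\,h_x\sigma_x+2Hh_x^2$. If $x$ is not tame, then $\sigma_x<h_xH$, so $|e_x|\le5Hh_x^2$. Thus, for every pair,
$$|e_x|\le5Hh_x^2+s_x\sqrt{6g_x}. \tag{6}$$

Let $w=H\mathbf 1-\hat v\in[0,H]^{\mathcal S}$. The predicted Bellman inequality gives $w_i\le1+\gamma\hat p_x^\top w$. Hence $(\gamma\hat p_x^\top w)^2\ge w_i^2-2H$, and
$$\gamma\sigma_x^2=\gamma\hat p_x^\top w^2-\gamma(\hat p_x^\top w)^2\le\gamma\hat p_x^\top w^2-w_i^2+2H .$$
Applying (1) to $w^2$ yields $\gamma\sum_x\hat\mu^\pi_xs_x^2\le3H$ for every $\pi$. By (6) and Cauchy–Schwarz,
$$\gamma\langle|e|\rangle\le5H\langle h^2\rangle+\sqrt{18H\langle g\rangle}.$$
Substituting into (5) proves the lemma. ∎

### C.4 Proof for Theorem 3

If $\langle h^2\rangle\le2\tau_h$ and $\langle g\rangle\le2\tau_g$, Lemma 4 bounds the loss of $\hat\pi$ by $\epsilon/2+0.49\epsilon<\epsilon$. Otherwise, returning $\hat\pi$ in Line 3 requires an audit to pass wrongly. There are at most $2+\log_2D'$ audits, so by Lemma 3 this has probability at most $\delta/2$. BASE errs with probability at most $\delta/2$. This proves robustness. The sample cap gives the bound $2T_0$.

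Now suppose $\mathrm{Dist}\le10^{-5}\epsilon/H^2$. Every row meets the passing condition of Lemma 1 at level $\tau_g$. Also $160\,\mathrm{Dist}/\tau_h\le1$. Line 3 therefore includes a value $\theta\ge160\,\mathrm{Dist}/\tau_h$ with
$$\theta\le2\max\big\{\sqrt{n_0/D'},\,160\,\mathrm{Dist}/\tau_h\big\}.$$
For this value, every row meets the passing condition of Lemma 2 at level $\tau_h$.

Without the cap, both of these audits pass with probability at least $1-2\delta'\ge1-\delta$. By Lemma 3, the total number of samples up to that point is
$$\tilde O\left(\frac C{\tau_g}+\frac{C\sqrt D}{\tau_h}+\frac{CD\,\mathrm{Dist}}{\tau_h^2}\right).$$
If the cap is reached earlier, then $T_0$ is at most this number, and ATL uses at most twice as many samples. Substituting $\tau_g$ and $\tau_h$ completes the proof. ∎

## Appendix D. Discussions on Future Directions

**The Error Term at High Accuracy.** Our upper and lower bounds on the term containing $\mathrm{Dist}$ differ by a factor $H/\epsilon$. We do not know its correct dependence on $\epsilon$.

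**Limited State Spaces.** The mazes in Theorem 2(a) have $D^{O(\log D)}$ states each. The optimal cost when $N$ is constrained together with $C$ and $D$ remains open.

**Other Forms of Predictions.** Theorem 1 separates $\mathrm{polylog}(N)$ from $\tilde\Omega(\sqrt N)$. We do not know whether a predicted solution can require $N^{1-o(1)}$ samples on instances where a predicted matrix requires only $\mathrm{polylog}(N)$.
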